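# Delay Coordinates for Partially Observed Markov Processes: A Critical Circle for the Spectrum of the Backward Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Markov process is seen through a sensor, a fitted model approximates only a compression of the backward solution operator $T$. The standard remedy is to use functions of the last $L$ observations. We determine what this remedy achieves for stochastic dynamics as $L\to\infty$, given unlimited data and all nonlinear observables. The process has a positive continuous transition density on a compact space, and the sensor is arbitrary. The answer is governed by the radius $\theta=\max\{\theta_1,\theta_2\}$, where $\theta_1$ is the decay rate of the nonlinear partial autocovariances and $\theta_2$ is the mean-square forgetting rate of the nonlinear filter. Outside the circle $|\lambda|=\theta$, the computed eigenvalues converge exponentially fast, with multiplicities, to the eigenvalues $\mu_i$ of $T$ that are visible to the sensor. If $\theta_1>\theta_2$ and no $\mu_i$ lies on the circle, then at least $(1-o(1))L$ spurious eigenvalues fill the circle. The modulus of the $i$th computed eigenvalue then converges to $\max\{|\mu_i|,\theta\}$. For finite chains the radius is also sharp when $\theta_1\le\theta_2$, barring a coincidence of eigenvalues. Examples show that delay coordinates can lose all relaxation rates but one, and can create modes slower than every true mode.

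**Keywords.** Kolmogorov backward equation, Koopman operator, delay coordinates, partial observations, spectral pollution, nonlinear filtering

**MSC codes.** 37M10, 37M25, 47A58, 60G35, 60J35

## 1. Introduction

Most measurements of a dynamical system record only a few of its variables. For a Markov process sampled at a fixed lag, the relaxation rates and frequencies are encoded in the eigenvalues of the backward solution operator
$$(Tf)(x)=\mathbb E[f(X_{t+1})\mid X_t=x].$$
A model fitted to sensor readings $Y_t$ approximates a compression of this operator, whose spectrum may be different [8]. Xu, Valva, Gao, and Ishikawa [1] follow the errors of operator learning and Galerkin projection through to the computed spectrum. They list this compression as one of the limitations of their analysis.

The usual remedy, mentioned in [1, Appendix E], is to replace $Y_t$ by a window of $L$ readings. For deterministic dynamics it is supported by Takens' theorem [2] and by spectral convergence results [3, 4]. For stochastic dynamics a window does not in general determine the state. Delay coordinates are used nevertheless, on the grounds that a long window is almost Markov [5, 6]; see also [7]. We ask whether this recovers the spectrum in the most favorable case, with no learning error, no sampling error, and no restriction on the dictionary. The object of study is thus the exact compression $T_L$ to all square integrable functions of the window.

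Two special cases are understood. For *linear* observables of a scalar series, the computed eigenvalues are zeros of orthogonal polynomials on the unit circle. Nevai and Totik [9] proved that they converge outside the circle whose radius is the decay rate of the partial autocorrelations. Mhaskar and Saff [10] proved that they equidistribute on that circle along a subsequence. These are the closest earlier results. They rest on the Szegő recursion and do not cover nonlinear observables.

For sensors with *finitely many values*, $T_L$ is a locally constant approximation of a Ruelle operator with a Hölder weight. Standard perturbation theory [11, 12] then gives convergence outside a disk determined by the worst-case forgetting rate. It does not say where convergence ends or what replaces it.

The main results are the following.

- Outside a circle of radius $\theta=\max\{\theta_1,\theta_2\}$, defined by two *averaged* memory rates, delay coordinates recover exactly the visible eigenvalues of $T$, at an exponential rate (Theorem 4.1). The sensor may be noisy or noiseless, discrete or continuous. Reversibility is not assumed.
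- If $\theta_1>\theta_2$ and no visible eigenvalue has modulus $\theta$, spurious eigenvalues fill the whole circle, and their number grows at least linearly in $L$ (Theorem 4.2). This determines the limit of every computed relaxation time (Corollary 4.3).
- If $\theta_1\le\theta_2$ and the chain is finite, then $\theta_2$ itself is a limit of computed eigenvalues, under a nonresonance condition (Theorem 4.4).
- For weak sensors the radius can be computed, and the spurious circle may lie outside all nontrivial eigenvalues of $T$. The inequality $\theta_1>\theta_2$ holds for every partition of a one-dimensional reflected diffusion into intervals. Visible eigenvalues inside the circle can be lost altogether (Section 5).

The proofs rest on an exact substitute for the Szegő recursion. We write the eigenvalue problem for $T_L$ in terms of the $L$th partial sum of a fixed operator series, whose entries are partial autocovariances. The sum of the series has a meromorphic continuation. Its zeros are the visible eigenvalues, and its poles force spurious eigenvalues, as in the Jentzsch–Szegő theorem on sections of power series.

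Section 2 fixes the setting and Section 3 gives the reduction. Section 4 states the main results, Section 5 treats examples, and Section 6 concludes. Auxiliary lemmas and proofs are in the appendices.

## 2. Preliminaries

**Notation.** Function spaces are complex, and covariances are bilinear. For a signed measure $\eta$ we write $\langle\eta,f\rangle=\int f\,d\eta$. Its total variation norm is $\|\eta\|$, and $\eta T$ is its image after one step. Eigenvalues are counted with algebraic multiplicity. The exponent $\epsilon>0$ and the constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $L$, on words, or on summation indices.

### 2.1. The process and the sensor

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a compact metric space $\Omega$, with an invariant law $\rho$ of full support. We assume that
$$(Tf)(x)=\int p(x,x')f(x')\,\rho(dx'),\qquad p\text{ continuous},\qquad p_*\le p\le p_*^{-1},$$
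for some $p_*\in(0,1)$, and set $\gamma=1-p_*^2$. Thus $T$ is compact on $L^2(\rho)$. The assumption covers finite chains with positive entries. It also covers, at every lag, smooth elliptic diffusions on a closed connected manifold or reflected in a smooth bounded domain.

The readings $Y_t$ take values in a standard Borel space. Given the process $X$, they are independent, and $Y_t$ is drawn from a fixed kernel applied to $X_t$. The noiseless case $Y_t=h(X_t)$ is included. Let $\nu$ be the law of $Y_0$, and let $\rho_y$ be the conditional law of $X_0$ given $Y_0=y$. A *word* $w=(y_1,\dots,y_n)$ has length $|w|=n$, and $dw$ denotes $\nu^{\otimes n}$.

### 2.2. Visible eigenvalues

For square integrable functions $\psi$ of $k$ readings and $\varphi$ of $l$ readings, set
$$\psi^-(x)=\mathbb E[\psi(Y_{1-k},\dots,Y_0)\mid X_0=x],\qquad \varphi^+(x)=\mathbb E[\varphi(Y_0,\dots,Y_{l-1})\mid X_0=x].$$
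Let $\Pi_\mu$ be the Riesz projection of $T$ at $\mu\ne0$, which is zero if $\mu$ is not an eigenvalue. The *visible multiplicity* $m(\mu)$ is the rank of the bilinear form
$$(\psi^-,\varphi^+)\mapsto\int\psi^-\,\Pi_\mu\varphi^+\,d\rho,$$
where all lengths $k,l$ are allowed. We call $\mu$ *visible* if $m(\mu)>0$.

The visible eigenvalues are those that appear in some correlation function of the readings. If both families $\{\psi^-\}$ and $\{\varphi^+\}$ are dense in $L^2(\rho)$, then $m(\mu)$ is the algebraic multiplicity. This density condition is the stochastic counterpart of an embedding hypothesis.

### 2.3. The filter

Define
$$(M_y\eta)(dx')=\langle\eta,p(\cdot,x')\rangle\,\rho_y(dx'),\qquad M_w=M_{y_n}\cdots M_{y_1},$$
$$g_w(x)=(M_w\delta_x)(\Omega),\qquad q(w)=\langle\rho,g_w\rangle,\qquad F_w\eta=\frac{M_w\eta}{\langle\eta,g_w\rangle},\qquad \eta_w=F_w\rho .$$
Then $q$ is the density of $(Y_1,\dots,Y_n)$, and $g_w(x)$ is its density given $X_0=x$. The measure $F_w\eta$ is the law of $X_n$ given these readings when $X_0\sim\eta$.

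Let $\mathcal P$ be the space of probability measures on $\Omega$ with the weak topology. The influence of the initial law is measured by
$$D(w)=\sup_{\eta,\eta'\in\mathcal P}\|F_w\eta-F_w\eta'\|,\qquad D_n=D(Y_1,\dots,Y_n).$$

The filter and the state together form a Markov chain [14], with backward operator
$$(\mathcal S\phi)(\eta,x)=\mathbb E[\phi(F_{Y_1}\eta,X_1)\mid X_0=x].$$
We write $\phi(\eta)=\phi(\eta,\cdot)$. The operator $\mathcal S$ acts on the Banach space $\mathcal E$ of continuous functions on $\mathcal P\times\Omega$ that satisfy $\langle\eta,\phi(\eta)\rangle=0$ and are Lipschitz in $\eta$ for total variation, uniformly in $x$. The norm is $\|\phi\|_\infty+\operatorname{Lip}\phi$. Typical elements are the filtering errors $f(x)-\langle\eta,f\rangle$.

## 3. Compression to delay coordinates

### 3.1. The delay operator

Let $U$ be the unitary time shift, $Y_t\mapsto Y_{t+1}$. Let $\mathcal H_L$ be the space of square integrable functions of $Y_{1-L},\dots,Y_0$, and let $P_L$ be the orthogonal projection onto it. Thus $P_0$ is the mean. The *delay operator* is
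$$T_L=P_LU|_{\mathcal H_L}.$$
It is the transition operator of the Markov approximation of order $L$, and it is the operator that a regression on delay vectors estimates. The power $T_L^L$ has a bounded kernel, so the nonzero spectrum of $T_L$ consists of isolated eigenvalues of finite multiplicity.

### 3.2. Two memory rates

For $\psi$ and $\varphi$ as in Section 2.2 and $j\ge\max\{k,l\}$, the *partial autocovariance* is
$$c_j(\psi,\varphi)=\mathbb E\operatorname{Cov}\bigl(\psi(Y_0,\dots,Y_{k-1}),\ \varphi(Y_{j-l+1},\dots,Y_j)\,\big|\,Y_1,\dots,Y_{j-1}\bigr).$$
Set
$$\theta_1=\sup_{k,l,\psi,\varphi}\ \limsup_{j\to\infty}|c_j(\psi,\varphi)|^{1/j},\qquad \theta_2=\lim_{n\to\infty}(\mathbb ED_n^2)^{1/n},\qquad \theta=\max\{\theta_1,\theta_2\}.$$
The first rate is that of a signed average and depends only on the law of the readings. The second is that of a mean square, with no square root taken. With $\bar\theta=\lim(\mathbb ED_n)^{1/n}$, Appendix A shows that the limits exist and that
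$$\theta_1\le\bar\theta\le\gamma,\qquad \theta_2\le\gamma\bar\theta. \tag{3.1}$$

### 3.3. An exact reduction

Let $\mathcal D_k=\mathcal H_k\ominus\mathcal H_{k-1}$ for $k\ge1$, and put
$$\mathcal H_L^0=\bigoplus_{k=1}^L\mathcal D_k,\qquad \mathcal H^0=\bigoplus_{k\ge1}\mathcal D_k.$$
The operator $T_L$ fixes the constants and leaves $\mathcal H^0_L$ invariant. Define $A_{kjl}:\mathcal D_l\to\mathcal D_k$ by $\mathbb E[\psi\,A_{kjl}\varphi]=c_j(\psi,\varphi)$, and extend it by zero to $\mathcal H^0$. Set
$$K_L(z)=\sum_{j=1}^L\ \sum_{k,l=1}^jz^{2j+2-k-l}A_{kjl}. \tag{3.2}$$
Finally, for $f\in\mathcal D_k$ let $W_zf=z^kf$ and $Nf=P_{k-1}Uf$.

**Proposition 3.1 (Reduction).** *The operator $N$ maps $\mathcal H_L^0$ into itself and is nilpotent there. For $z\ne0$,*
$$I-K_L(z)=W_z(I-z^2N)^{-1}(I-z^2T_L)W_z^{-1}\quad\text{on }\mathcal H_L^0, \tag{3.3}$$
*and $K_L(z)=0$ on the orthogonal complement of $\mathcal H^0_L$.*

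The nonzero eigenvalues $\lambda$ of $T_L$ on mean-zero functions thus correspond, through $\lambda=z^{-2}$, to the points at which $I-K_L(z)$ is not invertible. The number of delays enters (3.2) only as the upper limit of the sum.

## 4. Spectral approximation and spectral pollution

### 4.1. Convergence outside the critical circle

**Theorem 4.1 (Recovery).** *Let $r\in(\theta,1)$ not be the modulus of a visible eigenvalue. For all large $L$, the eigenvalues of $T_L$ with $|\lambda|\ge r$ can be matched bijectively with the visible eigenvalues $\mu$ with $|\mu|>r$, each repeated $m(\mu)$ times. Matched values differ by $O(e^{-\epsilon L})$.*

In this region no visible eigenvalue is missed and no spurious one appears. By (3.1), the region contains every mode that decays more slowly than the filter forgets on average.

### 4.2. Pollution on the critical circle

Let $\sigma$ be the uniform probability measure on the circle $|\lambda|=\theta$.

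**Theorem 4.2 (Spurious circle).** *Suppose that $\theta_1>\theta_2$ and that no visible eigenvalue has modulus $\theta$. Then, for every open set $\mathcal O\subset\mathbb C\setminus\{0\}$,*
$$\liminf_{L\to\infty}\frac{\#\{\text{eigenvalues of }T_L\text{ in }\mathcal O\}}{L}\ \ge\ \sigma(\mathcal O). \tag{4.1}$$

The statement holds along the full sequence, so no choice of large window lengths avoids the spurious eigenvalues.

Order the eigenvalues $\lambda_i(T_L)$ and the visible eigenvalues $\mu_i$ by decreasing modulus, with multiplicities, and pad finite lists with zeros. Letting $r\downarrow\theta$ in Theorem 4.1 and using (4.1) gives the following.

**Corollary 4.3 (Computed time scales).** *Under the hypotheses of Theorem 4.2, for every fixed $i$,*
$$\lim_{L\to\infty}|\lambda_i(T_L)|=\max\{|\mu_i|,\theta\}.$$

In the ordered list of relaxation times, every true value below $1/\log(1/\theta)$ is therefore replaced by that number. Each computed time still converges, so a plateau as $L$ grows does not show that it is correct.

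In the remaining regime the second rate produces a spurious limit.

**Theorem 4.4 (The second rate).** *Let $\Omega$ and the set of readings be finite, and suppose that $\theta_2>0$ and $\theta_1\le\theta_2$. Suppose that $\mathcal S$ has no eigenfunction with eigenvalue $\theta_2$ that is real analytic in $\eta$. Then $\operatorname{dist}(\theta_2,\operatorname{spec}T_L)\to0$.*

For finite chains, the radius in Theorem 4.1 can thus be reduced only if a coincidence occurs. Either a visible eigenvalue has modulus exactly $\theta$, or $\theta_2$ is an eigenvalue of $\mathcal S$ on analytic functions.

**Remark 4.5 (Residuals).** The conditional densities of $Y_1$ given the window and given the whole past differ by $O(\gamma^L)$, by Lemma A.1. Hence
$$\|\mathbb E[Uf\mid Y_0,Y_{-1},\dots]-T_Lf\|\lesssim\gamma^L\|f\|,\qquad f\in\mathcal H_L .$$
A long window is indeed almost Markov. Every eigenpair of $T_L$, spurious or not, has an exponentially small residual against the best predictor based on the readings. Such residuals cannot detect the pollution.

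## 5. Examples

### 5.1. Weak sensors

Suppose that $\operatorname{spec}(T)\setminus\{1\}$ has a unique element $\mu\ne0$ of largest modulus, and that it is algebraically simple. Choose real functions with $Te=\mu e$, $T^*e^*=\mu e^*$, and $\int ee^*d\rho=1$. Let $h$ be real and measurable, with $|h|\le1$ and $\int h\,d\rho=0$. Consider the binary sensor
$$\mathbb P(Y_t=\pm1\mid X_t=x)=\tfrac12(1\pm s\,h(x)),\qquad\text{and set}\quad a=\int he\,d\rho\int he^*d\rho .$$

**Proposition 5.1.** *If $a\ne0$, then $\mu$ is visible and the hypotheses of Theorem 4.2 hold for all small $s>0$. Moreover,*
$$\theta=|\mu|\,\bigl(1-as^2+o(s^2)\bigr).$$

For reversible dynamics $a>0$. The slowest eigenvalue is recovered, and the spurious circle lies just inside it. If $e^*$ is not a multiple of $e$, there are sensors with $a<0$. The delay model then has at least $(1-o(1))L$ modes that are slower than every nontrivial true mode, and even its spectral gap has the wrong limit.

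### 5.2. Markov state models in one dimension

**Proposition 5.2.** *Let $X$ be a reflected diffusion on $[0,1]$ with smooth coefficients and a positive diffusion coefficient, sampled at any lag. Let $Y_t$ be the index of the cell containing $X_t$ in a finite partition into at least two intervals of positive length. Then $\theta_1=\bar\theta>\theta_2$.*

The spurious circle therefore appears in every such model, unless $\bar\theta$ happens to be an eigenvalue of $T$.

### 5.3. Loss of visible eigenvalues

Let $X$ be a reversible chain on $d\ge3$ states, with eigenvalues $1=\mu_0>\dots>\mu_{d-1}>0$. Let $o$ be a state at which no eigenfunction vanishes, and let $Y_t=1_{\{X_t=o\}}$. Deleting row and column $o$ from the transition matrix gives eigenvalues $\kappa_0>\dots>\kappa_{d-2}$. They interlace strictly: $\mu_i>\kappa_i>\mu_{i+1}$.

**Proposition 5.3.** *All the $\mu_i$ are visible, and $\theta=\theta_1=\kappa_1>\theta_2$. Every compact subset of $\{0<|\lambda|<\kappa_1\}$ is free of eigenvalues of $T_L$ for all large $L$.*

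Here the law of the readings determines the whole spectrum, yet delay coordinates recover $\mu_1$ and lose $\mu_2,\dots,\mu_{d-1}$.

## 6. Conclusion

For stochastic dynamics, delay coordinates recover the visible spectrum down to a radius set by the memory of the observations. Under the hypotheses of Theorem 4.2, a circle of spurious eigenvalues forms at that radius. More data, richer dictionaries, and longer windows do not remove it, because it belongs to the exact compression. The missing eigenvalues are still present in correlation functions of the readings. This supports methods that use those correlations without a Markov closure, such as observable operator models [15].

Three questions remain. The analysis assumes a positive transition density on a compact space. When $\theta_1\le\theta_2$, sharpness is proved only for finite chains, and only one spurious limit point is exhibited. Finally, neither the resonant cases nor the general limit of the spectrum inside the circle is described.

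## Appendix A. Estimates for the filter and the blocks

The first lemma is standard in filter stability [13]. We include the short proof.

**Lemma A.1.** *For all words $u,v,w$, readings $y$, and $\eta,\eta'\in\mathcal P$,*
$$p_*q(w)\le g_w\le p_*^{-1}q(w),\qquad q(uv)=q(u)\langle\eta_u,g_v\rangle, \tag{A.1}$$
$$\|F_w\eta-F_w\eta'\|\le p_*^{-2}D(w)\|\eta-\eta'\|,\qquad D(uv)\le p_*^{-2}D(u)D(v),\qquad D(w)\le2\gamma^{|w|}, \tag{A.2}$$
$$\|F_y\eta-F_y\eta'\|\le2p_*^{-1}\sup_{x'}|\langle\eta-\eta',p(\cdot,x')\rangle|. \tag{A.3}$$

*Proof.* Statements (A.1) and (A.3) follow from the definitions and the bounds on $p$. The identity
$$F_w\eta-F_w\eta'=\frac1{\langle\eta,g_w\rangle}\int g_w(x)\,(F_w\delta_x-F_w\eta')\,(\eta-\eta')(dx) \tag{A.4}$$
gives the first bound in (A.2), and hence the second.

Given $w$, the hidden chain is an inhomogeneous Markov chain. Its kernels are proportional to $p(x,x')f_i(x')\rho_{y_i}(dx')$ for positive functions $f_i$. Each kernel dominates $p_*^2$ times a probability measure that does not depend on $x$. This gives the third bound. ∎

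In particular, $q(uv)$ is comparable to $q(u)q(v)$, and the moments of $D_n$ are submultiplicative up to a constant. The limits $\bar\theta$ and $\theta_2$ therefore exist, with $\bar\theta\le\gamma$ and $\theta_2\le\gamma\bar\theta$.

**Lemma A.2.** *The operator $\mathcal S$ is bounded on $\mathcal E$. With constants depending only on $p_*$,*
$$\|\mathcal S^n\phi\|_\infty\lesssim\mathbb ED_n\,\|\phi\|_\infty,\qquad \operatorname{Lip}(\mathcal S^n\phi)\lesssim\mathbb ED_n^2\operatorname{Lip}\phi+\|\phi\|_\infty. \tag{A.5}$$
*Its essential spectral radius is at most $\theta_2$.*

*Proof.* The constraint on $\phi$ gives
$$\mathcal S^n\phi(\eta,x)=\int\langle M_w\delta_x,\phi(F_w\eta)\rangle\,dw=\int g_w(x)\langle F_w\delta_x-F_w\eta,\phi(F_w\eta)\rangle\,dw. \tag{A.6}$$
This shows that the constraint is preserved and proves the first bound. The values of the last bracket at $\eta$ and $\eta'$ differ by
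$$\langle F_w\delta_x-F_w\eta,\ \phi(F_w\eta)-\phi(F_w\eta')\rangle+\langle F_w\eta'-F_w\eta,\ \phi(F_w\eta')\rangle .$$
Together with (A.1) and (A.2), this proves the second bound.

By (A.3) and the continuity of $p$, the image of the unit ball under $\mathcal S$ is equicontinuous on $\mathcal P\times\Omega$. It is therefore totally bounded for $\|\cdot\|_\infty$. Hennion's theorem [16] states that this property, together with estimates $\|\mathcal S^n\phi\|\le r_n\|\phi\|+R_n\|\phi\|_\infty$, bounds the essential spectral radius by $\liminf r_n^{1/n}$. ∎

In the block $A_{kjl}$, the two test functions are separated by $m=j+1-k-l$ readings. We call the block *separated* if $m\ge0$ and *overlapping* if $m<0$.

**Lemma A.3.** *Let $r_0>\theta_2$.*

*(a) There are operators $B_k:\mathcal E\to\mathcal D_k$ and $C_l:\mathcal D_l\to\mathcal E$, with $\|B_k\phi\|\lesssim r_0^{k/2}\|\phi\|_\infty$ and $\|C_l\|\lesssim r_0^{l/2}$, such that $A_{kjl}=B_k\mathcal S^mC_l$ for $m\ge0$. These blocks are compact.*

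*(b) For $m<0$, we have $\|A_{kjl}\|\lesssim\gamma^{|m|}r_0^{(2j-k-l)/2}$. A product of $n$ overlapping blocks is compact if its rightmost factor acts on $\mathcal D_l$ with $l\le n$.*

*Proof.* For a word $t$ of length $j-1$ and readings $a,b$, set
$$\Gamma(a,t,b)=q(atb)-\frac{q(at)q(tb)}{q(t)}=q(at)\langle\eta_{at}-\eta_t,g_b\rangle .$$
Then $c_j(\psi,\varphi)=\int\psi\varphi\,\Gamma\,da\,dt\,db$, and $|\Gamma|\lesssim q(t)D(t)$.

(a) Write $t=uwv$ with $|u|=k-1$, $|w|=m$, and $|v|=l-1$. Define
$$\phi_{vb}(\eta,x)=g_v(x)\langle F_v\delta_x-F_v\eta,g_b\rangle .$$
This is an element of $\mathcal E$, of norm $\lesssim q(v)D(v)$ by Lemma A.1. Since $q(tb)/q(t)=\langle F_vF_w\eta_u,g_b\rangle$, we have
$$\Gamma(a,uwv,b)=q(au)\langle M_w\eta_{au},\phi_{vb}(F_w\eta_u)\rangle .$$
By (A.6), its integral over $w$ is $q(au)\langle\eta_{au}-\eta_u,(\mathcal S^m\phi_{vb})(\eta_u)\rangle$. The factorization therefore holds with
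$$C_l\varphi=\int\varphi(vb)\,\phi_{vb}\,dv\,db,\qquad (B_k\phi)(au)=\langle\eta_{au}-\eta_u,\phi(\eta_u)\rangle .$$
The function $B_k\phi$ has conditional mean zero given $u$, so it lies in $\mathcal D_k$. It is bounded by $D(u)\|\phi\|_\infty$. This and the Cauchy–Schwarz inequality give the two norm estimates. Each separated block has a bounded kernel and is thus Hilbert–Schmidt.

(b) Write $t=uwv$, where now $w$ is the overlap, so that $|w|=|m|$, $|u|=j-l$, and $|v|=j-k$. By Lemma A.1,
$$|c_j(\psi,\varphi)|\lesssim\gamma^{|m|}\int q(w)\Bigl[\int|\psi(auw)|\,q(u)D(u)\,da\,du\Bigr]\Bigl[\int|\varphi(wvb)|\,q(v)D(v)\,dv\,db\Bigr]dw .$$
Apply the Cauchy–Schwarz inequality to each bracket, and then in $w$. This gives the norm bound.

The value $(A_{kjl}\varphi)(auw)$ is an integral of $\varphi(wvb)$ over $vb$ against a bounded kernel. In other words, the block appends at least one integration variable to its argument and evaluates $\varphi$ on a final segment of the result. A product of $n$ blocks appends at least $n$ variables. If $l\le n$, all arguments of $\varphi$ are integration variables, so the product has a bounded kernel. ∎

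The quantity $c_j(\psi,\varphi)$ depends only on the $\mathcal D_k$ component of $\psi$, and it is a finite sum over the components of $\varphi$. In the definition of $\theta_1$ we may therefore take $\psi\in\mathcal D_k$ and $\varphi\in\mathcal D_l$. Part (a) and (A.5) then give $\theta_1\le\bar\theta$, which completes (3.1).

## Appendix B. The limit of the operator series

### B.1. Proof of Proposition 3.1

Let $f\in\mathcal D_l$. The function $Uf$ has mean zero and is orthogonal to all functions of $Y_{3-l},\dots,Y_1$. Hence $P_iUf=0$ for $i\le l-2$. It follows that $N\mathcal D_1=0$ and $N\mathcal D_l\subset\mathcal D_{l-1}$, and that for $l\le L$,
$$T_Lf=Nf+\sum_{j=l}^L(P_j-P_{j-1})Uf .$$

The operator $N$ averages out the most recent reading, given the others, and shifts the time labels. By the tower property, $N^{j-k}=P_kU^{j-k}$ on $\mathcal D_j$. For $\psi\in\mathcal D_k$ and $\varphi\in\mathcal D_l$, this gives
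$$\mathbb E[\psi\,N^{j-k}(P_j-P_{j-1})U\varphi]=\mathbb E[U^{k-j}\psi\,(P_j-P_{j-1})U\varphi]=c_j(\psi,\varphi),$$
where the last step uses $U^{k-j}\psi\in\mathcal H_j$. Therefore
$$(I-z^2N)^{-1}(I-z^2T_L)=I-\sum_{j\le L}\ \sum_{k,l\le j}z^{2(j-k+1)}A_{kjl}.$$
Conjugation by $W_z$ multiplies $A_{kjl}$ by $z^{k-l}$, which gives (3.3). ∎

### B.2. Meromorphic operator functions

We use the following results of Gohberg and Sigal [17]. Call a meromorphic operator function $A$ on a connected domain *admissible* if its principal parts have finite rank, its constant Laurent coefficient is Fredholm at every point, and it is invertible somewhere. Then $A^{-1}$ is also admissible.

Let $\Gamma$ bound a disk in the domain, with $A$ holomorphic and invertible on $\Gamma$. The number
$$\operatorname{ind}_\Gamma A=\frac1{2\pi i}\operatorname{tr}\oint_\Gamma A^{-1}A'\,dz$$
is an integer with the following properties.

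- It is additive under products. It equals the winding number of $\det A$ when $A-I$ has finite rank.
- If $A+B$ is admissible and $\|A^{-1}B\|<1$ on $\Gamma$, then $A$ and $A+B$ have the same index (Rouché's theorem).
- If $A$ is holomorphic in the disk, its index is the total pole multiplicity of $A^{-1}$ there. For $A(\zeta)=I-\zeta T_L$, it counts reciprocal eigenvalues with algebraic multiplicity.

Here the pole multiplicity is the rank of the block Hankel matrix formed from the principal Laurent coefficients. It is unchanged by invertible holomorphic factors and by local changes of variable.

### B.3. Continuation of the series

Fix $r_0\in(\theta_2,1)$ that is not the modulus of an eigenvalue of $\mathcal S$, and let $\mathbb D_0=\{|z|^2<1/r_0\}$.

**Lemma B.1.** *There are a finite-dimensional space $E$, an operator $\mathsf S$ on $E$, and maps $\mathsf B_k:E\to\mathcal D_k$ and $\mathsf C_l:\mathcal D_l\to E$, of norms $O(r_0^{k/2})$ and $O(r_0^{l/2})$, with the following properties.*

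*(a) We have*
$$K_L(z)=H_L(z)+\sum_{\substack{k,l\ge1,\ m\ge0\\k+l+m\le L+1}}z^{k+l}\,\mathsf B_k(z^2\mathsf S)^m\mathsf C_l, \tag{B.1}$$
*where $H_L$ converges exponentially fast, on compact subsets of $\mathbb D_0$, to a holomorphic function $H$. Near $z=0$, the functions $K_L$ thus converge to*
$$K_\infty(z)=H(z)+\sum_{k,l\ge1}z^{k+l}\,\mathsf B_k(I-z^2\mathsf S)^{-1}\mathsf C_l,$$
*which is meromorphic on $\mathbb D_0$.*

*(b) If $\theta_1\le r_0$, then $E=\{0\}$. Otherwise $\mathsf S$ has spectral radius $\theta_1$. Each eigenvalue $\kappa$ of $\mathsf S$ is an eigenvalue of $\mathcal S$ with $|\kappa|>r_0$, and $K_\infty$ has a pole wherever $z^{-2}=\kappa$.*

*(c) The functions $I-K_L$ and $I-K_\infty$ are admissible on $\mathbb D_0$.*

*(d) The function $G=(I-K_\infty)^{-1}$ is holomorphic at $0$ and $\pm1$. At every other $z\in\mathbb D_0$, its pole multiplicity is the visible multiplicity of $z^{-2}$.*

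*Proof.* (a) Let $\Pi$ be the Riesz projection of $\mathcal S$ for $|\lambda|>r_0$. By Lemma A.2 it has finite rank, and $\|\mathcal S^m(I-\Pi)\|\lesssim r_0^m$.

Take the smallest $\mathcal S$-invariant subspace that contains the ranges of all $\Pi C_l$. Let $E$ be its quotient by the vectors that all $B_k\mathcal S^m$ annihilate. Let $\mathsf S$, $\mathsf B_k$, and $\mathsf C_l$ be the maps induced by $\mathcal S$, $B_k$, and $\Pi C_l$. Then
$$B_k\mathcal S^m\Pi C_l=\mathsf B_k\mathsf S^m\mathsf C_l .$$

Since $2j+2-k-l=2m+k+l$, the remaining part of a separated term in (3.2) has norm
$$\lesssim(|z|^2r_0)^{m+(k+l)/2},\qquad\text{where } m+k+l=j+1.$$
By Lemma A.3(b), an overlapping term has norm
$$\lesssim\gamma^{|m|}(|z|^2r_0)^{(2j-k-l)/2},\qquad\text{where }|m|+(2j-k-l)=j-1 .$$
Both bounds decay exponentially in $j$ on compact subsets of $\mathbb D_0$, and there are $j^2$ terms for each $j$. This proves (a).

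(b) For $\psi\in\mathcal D_k$, $\varphi\in\mathcal D_l$, and small $z$,
$$\mathbb E[\psi K_\infty(z)\varphi]=\sum_jc_j(\psi,\varphi)z^{2j+2-k-l}. \tag{B.2}$$
Let $\Pi'_\kappa$ be a spectral projection of $\mathsf S$. By the construction of $E$, the operators $\mathsf B_k\mathsf S^m\Pi'_\kappa\mathsf C_l$ do not all vanish. Hence one of the functions (B.2) has a pole where $z^{-2}=\kappa$, and so $|\kappa|\le\theta_1$. Conversely,
$$c_j(\psi,\varphi)=\mathbb E[\psi\,\mathsf B_k\mathsf S^m\mathsf C_l\varphi]+O(r_0^j).$$
Thus $\theta_1$ is at most the larger of $r_0$ and the spectral radius of $\mathsf S$. This proves (b).

(c) The principal parts of $K_\infty$ have finite rank because $E$ is finite-dimensional. Let $O_j(z)$ be the sum of the overlapping terms with middle index $j$, and let $O=\sum_jO_j$. The difference $K_\infty-O$ is compact near $z=0$. By analytic continuation, all its Laurent coefficients are compact.

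By Lemma A.3(b), a product $O_{j_1}\cdots O_{j_n}$ is compact unless $j_i>i$ for every $i$. The essential norm of $O^n$ is therefore at most
$$\prod_{i=1}^n\ \sum_{j>i}\|O_j\|\le C^ne^{-\epsilon n^2}.$$
So $O(z)$ has essential spectral radius zero, and $I-O(z)$ is Fredholm. The same argument applies to $K_L$. Both functions equal $I$ at $z=0$.

(d) For $n\le L-l$, we have $P_lT_L^nP_l=P_lU^nP_l$. Invert (3.3), compress to $\mathcal H_l^0$, and let $L\to\infty$. For small $z\ne0$ this gives
$$P_lG(z)P_l=W_z\,R_l(z^2)\,(I-z^2N)W_z^{-1},\qquad R_l(\zeta)=\sum_{n\ge0}\zeta^nP_lU^n|_{\mathcal H_l^0}.$$
For $\psi,\varphi\in\mathcal H_l^0$ and $n\ge l$, the Markov property gives
$$\mathbb E[\psi\,U^n\varphi]=\int\psi^-\,T^{n-l+1}\varphi^+\,d\rho .$$
Thus $R_l$ extends meromorphically to $\mathbb C$. It has no pole at $1$, because the functions have mean zero.

For $\mu\ne0,1$, the pole multiplicity of $R_l$ at $1/\mu$ is the rank of the form $\int f_1\Pi_\mu f_2\,d\rho$ on the spans of the functions $T^{*n}\psi^-$ and $T^n\varphi^+$. The full families $\{\psi^-\}$ and $\{\varphi^+\}$ are invariant under $T^*$ and $T$, respectively. The rank therefore equals $m(\mu)$ for large $l$.

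The factors around $R_l(z^2)$ are holomorphic and invertible on $\mathcal H_l^0$ for $z\ne0$. Finally, $P_l\to I$ strongly and the principal parts of $G$ have finite rank. At each point, $P_lGP_l$ therefore has the same pole multiplicity as $G$ for large $l$. ∎

## Appendix C. Proofs of the main results

### C.1. Proof of Theorem 4.1

Choose $r_0\in(\theta,r)$ in Lemma B.1. Then $E=\{0\}$, and $K_L-K_\infty=O(e^{-\epsilon L})$ on the disk $|z|^2\le1/r$.

The function $G$ has finitely many poles in this disk and none on its boundary. Let $n$ bound their orders. Outside disks of radius $Ce^{-\epsilon L/n}$ around the poles, with $C$ large, we have $\|G(K_L-K_\infty)\|<1$. So $I-K_L$ is invertible there.

By Rouché's theorem, the index of $I-K_L$ around each small disk is the pole multiplicity of $G$ at its center. By Lemma B.1(d), this is the visible multiplicity. Proposition 3.1 converts these statements into the theorem on $\mathcal H^0_L$. The constants contribute the simple eigenvalue $1$. ∎

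### C.2. Proof of Theorem 4.2

Choose $r_0\in(\theta_2,\theta)$ such that $\mathcal S$ has no eigenvalue with modulus in $[r_0,\theta)$. By Lemma B.1(b), $E\ne\{0\}$ and all eigenvalues of $\mathsf S$ have modulus $\theta$. Put $Z=z^2\mathsf S$.

We work in a thin annulus around $|\theta z^2|=1$, from which the finitely many poles of $G$ and $(I-Z)^{-1}$ are removed. Error bounds are locally uniform on this set, with a common exponent.

*Step 1: reduction to a determinant.* If the annulus is thin enough, the series
$$\widetilde B(z)=\sum_kz^k\mathsf B_kZ^{-k},\qquad \widetilde C(z)=\sum_lz^lZ^{-l}\mathsf C_l$$
converge geometrically, because $|z|^2r_0$ stays below $1$.

The sum over $m$ in (B.1) equals $(I-Z)^{-1}(I-Z^{L+2-k-l})$. Extend the resulting sum to all $k,l$. Each added term has $k+l\ge L+2$ and norm
$$\lesssim(|z|^2r_0)^{(k+l)/2}\bigl(1+\|Z^{L+2-k-l}\|\bigr),$$
so their total is exponentially small. Hence
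$$I-K_L=(I-K_\infty+\mathcal R_L)+\widetilde B\,(I-Z)^{-1}Z^{L+2}\,\widetilde C,\qquad \mathcal R_L=O(e^{-\epsilon L}).$$

The first summand is a finite-rank meromorphic perturbation of $I-K_L$. It has an inverse $G_L=G+O(e^{-\epsilon L})$. Factoring it out leaves a finite-rank perturbation of $I$, with determinant
$$\chi_L(z)=\det\nolimits_E\bigl(I+Z^{L+2}\,\widetilde C\,G_L\widetilde B\,(I-Z)^{-1}\bigr).$$
On each compact set and for large $L$, the zeros of $\chi_L$ correspond, with multiplicities, to the eigenvalues $z^{-2}$ of $T_L$.

Set $Q=\widetilde CG\widetilde B(I-Z)^{-1}$. Make the annulus so thin that $e^{-\epsilon L}\|Z^L\|^{\dim E}$ still decays exponentially. Then, with a smaller $\epsilon$,
$$\chi_L(z)=1+\sum_{i=1}^{\dim E}a_{i,L}(z)\,(\theta z^2)^{i(L+2)}+O(e^{-\epsilon L}), \tag{C.1}$$
where $a_{i,L}$ is the sum of the principal $i\times i$ minors of $(\mathsf S/\theta)^{L+2}Q$. By the Cauchy–Binet formula, all $a_{i,L}$ lie in the finite-dimensional space spanned by the minors of $Q$. Fix a norm on this space. The norms $\|a_{i,L}\|$ grow at most polynomially in $L$.

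*Step 2: the coefficients are not all exponentially small.* We claim that
$$\lim_{L\to\infty}L^{-1}\log\max_i\|a_{i,L}\|=0. \tag{C.2}$$

Let $z_0^{-2}$ be an eigenvalue of $\mathsf S$. By Lemma B.1(b), $K_\infty$ has a pole at $z_0$. By Lemma B.1(d) and the hypothesis, $G$ is holomorphic there. For every small circle $\Gamma$ around $z_0$, it follows that
$$\operatorname{ind}_\Gamma(I-K_\infty)=-\operatorname{ind}_\Gamma G\le-1 .$$
On the other hand, $I-K_L$ is a polynomial, so its index is nonnegative. By Rouché's theorem and additivity, $\chi_L$ has winding number at least $1$ along $\Gamma$ for all large $L$.

If (C.2) failed, all $\|a_{i,L}\|$ would be at most $e^{-\beta L}$ along a subsequence, for some $\beta>0$. On a sufficiently small fixed circle $\Gamma$, (C.1) would then give $\chi_L\to1$ uniformly. The winding number would be zero, a contradiction.

*Step 3: counting the zeros.* From any subsequence, extract a further one along which $L^{-1}\log\|a_{i,L}\|$ converges in $[-\infty,0]$ for each $i$. By (C.2), there is a largest index $i_*\ge1$ for which the limit is $0$. We may also assume that $a_{i_*,L}/\|a_{i_*,L}\|$ converges to a function $a\not\equiv0$.

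If $|\theta z^2|<1$, then $\chi_L(z)\to1$. If $|\theta z^2|>1$ is close enough to $1$ and $a(z)\ne0$, then the term with index $i_*$ dominates (C.1). Hence, almost everywhere in a thinner annulus,
$$L^{-1}\log|\chi_L(z)|\longrightarrow i_*\log^+|\theta z^2| .$$

The functions on the left are subharmonic and locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ [22, Theorem 4.1.9]. The convergence therefore holds in $L^1_{\rm loc}$.

Now take Laplacians in the local coordinate $\lambda=z^{-2}$. The eigenvalue counting measures, divided by $L$, converge vaguely to $i_*\sigma$ near the circle, away from finitely many points. Those points have $\sigma$-measure zero, and $i_*\ge1$. Since the original subsequence was arbitrary, (4.1) follows. ∎

### C.3. Proof of Theorem 4.4

Discard readings of probability zero. Let $d=|\Omega|$ and $\nu(w)=\prod_i\nu(y_i)$. Constants may depend on $d$.

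By (A.1) and (A.4), all maps $F_w$ extend holomorphically to one convex neighborhood of the simplex $\mathcal P$ in its complex affine hull. Their Lipschitz constants there are $O(D(w))$. Fix $\gamma_1\in(\gamma,1)$. Near $\mathcal P$, the metric
$$\sum_{n\ge0}\gamma_1^{-n}\max_{|w|=n}\|F_w\eta-F_w\eta'\|$$
is equivalent to the norm, and every $F_y$ contracts it by the factor $\gamma_1$. There is therefore a bounded connected complex neighborhood $\mathcal U$ of $\mathcal P$ with $F_y\mathcal U\Subset\mathcal U$ for all $y$.

*Step 1: traces of the delay operator.* Let $\xi_w\in\mathcal P$ be the fixed point of $F_w$, and put
$$\Lambda_w=\nu(w)\langle\xi_w,g_w\rangle,\qquad J_w=F_w'(\xi_w),\qquad t_n=\sum_{|w|=n}\Lambda_w\le p_*^{-1}.$$
The trace of $T_L^n$ is a sum over periodic sequences with period $w$, $|w|=n$. Each term is the product, over one period, of the probabilities of a reading given its $L$ predecessors. By (A.2), each factor is within a ratio $1+O(\gamma^L)$ of its limit as $L\to\infty$. The product of these limits is $\Lambda_w$. Hence
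$$\operatorname{tr}T_L^n=t_n\,(1+O(\gamma^L))^n .$$
The generating functions
$$\Psi_L(\zeta)=\sum_{n\ge1}\zeta^n\operatorname{tr}T_L^n=\sum_i\frac{\lambda_i(T_L)\zeta}{1-\lambda_i(T_L)\zeta},\qquad \Psi(\zeta)=\sum_{n\ge1}t_n\zeta^n$$
therefore differ by $O(\gamma^L)$ on $|\zeta|\le1/2$.

*Step 2: $\Psi$ has a pole at $1/\theta_2$.* For $i=1,2$, define
$$(\mathcal S_i\omega)(\eta)=\sum_y\nu(y)\langle\eta,g_y\rangle(F_y^*\omega)(\eta)$$
on bounded holomorphic covariant $i$-tensors on $\mathcal U$. By Ruelle's theorem on transfer operators of holomorphic contractions [18], these operators are compact with summable eigenvalues. The power sums of their eigenvalues are
$$\operatorname{tr}\mathcal S_i^n=\sum_{|w|=n}\Lambda_w\frac{(\operatorname{tr}J_w)^i}{\det(I-J_w)} .$$

Identify $\phi$ with the one-form $u\mapsto\langle u,\phi(\eta)\rangle$. This turns $\mathcal S_1$ into the restriction of $\mathcal S$ to a space of analytic functions. By hypothesis, $\theta_2$ is not an eigenvalue of $\mathcal S_1$.

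The spectral radius of $\mathcal S_2$ is $\theta_2$. The upper bound follows from $\|F_w'\|\lesssim D(w)$. For the lower bound, apply $\mathcal S_2^n$ to a constant Euclidean metric and evaluate at $\rho$. The trace of the resulting form is the mean of $\|F_w'(\rho)\|_{\rm HS}^2$, and $\|F_w'(\rho)\|\gtrsim D(w)$ by (A.4). The numbers $\operatorname{tr}\mathcal S_2^n$ are nonnegative, so Pringsheim's theorem shows that $\theta_2$ is an eigenvalue of $\mathcal S_2$.

Splitting $\mathbb R^d$ into the span of $\xi_w$ and the measures of mass zero gives $\nu(w)\operatorname{tr}M_w=\Lambda_w(1+\operatorname{tr}J_w)$. These numbers sum to $\operatorname{tr}T^n$. Since $\det(I-J_w)^{-1}=1+\operatorname{tr}J_w+O(D(w)^2)$, we obtain
$$t_n=\operatorname{tr}T^n-\operatorname{tr}\mathcal S_1^n+\operatorname{tr}\mathcal S_2^n+O(\gamma^n\,\mathbb ED_n^2).$$
Thus $\Psi$ is meromorphic on $|\zeta|<1/(\gamma\theta_2)$, with simple poles. It has a pole at $1/\theta_2$, because $\mathcal S_1$ does not cancel the contribution of $\mathcal S_2$.

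*Step 3: a polynomial bound for the eigenvalues.* On bounded holomorphic functions on $\mathcal U^L$, define
$$\widehat Tf(\xi_1,\dots,\xi_L)=\sum_y\nu(y)\langle\xi_L,g_y\rangle\,f(F_y\rho,F_y\xi_1,\dots,F_y\xi_{L-1}).$$
Substituting for $\xi_k$ the filter based on the last $k$ readings intertwines $\widehat T$ with $T_L$. The range of this substitution contains the range of $T_L^L$, since $T_L^Lf$ is a holomorphic function of these filters.

The power $\widehat T^n$ is a sum of weighted composition operators, whose weights have total norm at most $C^n$. Each composition maps $\mathcal U^L$ into a polydisk of radius $O(\gamma^n)$ around a point of $\mathcal P^L$. Expand $f$ in its Taylor series at that point, and use Cauchy's estimates on a polydisk of fixed radius. This bounds the nuclear norm of $\widehat T^n$ by
$$C^n(1-C\gamma^n)^{-(d-1)L}.$$
For $n=\lceil C'\log L\rceil$ with $C'$ large, the bound is $L^{O(1)}$.

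By the intertwining, the nonzero eigenvalues of $T_L$ are eigenvalues of $\widehat T$, with at least the same multiplicities. The $\ell^2$ norm of the eigenvalues of a nuclear operator is at most its nuclear norm [19]. Hence
$$\sum_i|\lambda_i(T_L)|^{2n}\le L^{O(1)} .$$

*Step 4: conclusion.* Suppose that, along a subsequence, a fixed disk around $\theta_2$ contains no eigenvalue of $T_L$. Here $\theta=\theta_2$. By Theorem 4.1, there is a connected open set $\mathcal V\Subset\{|\zeta|<1/(\gamma\theta_2)\}$ that contains $0$ and $1/\theta_2$, and on which all $|1-\lambda_i(T_L)\zeta|$ are bounded below for large $L$ in the subsequence. On $\mathcal V$, Steps 1 and 3 give
$$|\Psi_L(\zeta)|=\Bigl|\sum_{1\le k<2n}\zeta^k\operatorname{tr}T_L^k+\sum_i\frac{(\lambda_i\zeta)^{2n}}{1-\lambda_i\zeta}\Bigr|\le L^{O(1)} .$$

Let $P$ be the monic polynomial whose zeros are simple and are the poles of $\Psi$ in $\overline{\mathcal V}$. The function $P\cdot(\Psi_L-\Psi)$ is holomorphic and polynomially bounded on $\mathcal V$, and it is exponentially small near $0$. By the two-constants theorem, it tends to zero at every point of $\mathcal V$. Its value at $1/\theta_2$, however, is a nonzero constant. This is a contradiction. ∎

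## Appendix D. Proofs for the examples

### D.1. Proof of Proposition 5.1

Here $\nu$ is uniform on $\{\pm1\}$ and $\rho_y=(1+ysh)\rho$. Taking $\psi(y)=\varphi(y)=y$ in Section 2.2 gives the value $s^2a$, so $\mu$ is visible.

Write $\mathcal S^{(s)}$ for $\mathcal S$. Choose $r_0<r<|\mu|$ such that $r_0$ exceeds $\mu^2$ and the moduli of all eigenvalues of $T$ other than $1$ and $\mu$.

At $s=0$ we have $F_w\eta=\eta T^n$ and $D(w)\lesssim|\mu|^n$. Formula (A.6) then gives, in $\mathcal E$,
$$(\mathcal S^{(0)})^n\phi=\langle(\delta_x-\eta)T^n,\phi(\rho)\rangle+O(\mu^{2n}\|\phi\|)=\mu^n\Pi^{(0)}\phi+O(r_0^n\|\phi\|),$$
where
$$\Pi^{(0)}\phi=\phi_*\int e^*\phi(\rho)\,d\rho,\qquad \phi_*(\eta,x)=e(x)-\langle\eta,e\rangle .$$

By continuity in $s$ at one large $n$, and by submultiplicativity, $\mathbb ED_n^2\lesssim r_0^n$ uniformly for small $s$. Thus $\theta_2\le r_0$, and (A.5) holds uniformly with rate $r_0$. The operators $\mathcal S^{(s)}$ contract the supremum norm, and $\mathcal S^{(s)}-\mathcal S^{(0)}=O(s)$ as a map from $\mathcal E$ to that norm.

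Under these conditions, the Keller–Liverani theorem [12] gives stability, with multiplicity, of the spectrum in $|\lambda|\ge r$. It also gives convergence of the Riesz projections as maps from $\mathcal E$ to the supremum norm. In this region, $\mathcal S^{(s)}$ therefore has a single simple eigenvalue $\kappa\to\mu$, and its projection satisfies $\Pi^{(s)}\to\Pi^{(0)}$.

Put $\omega(\eta,x)=Th(x)-\langle\eta,Th\rangle$. From
$$\langle F_y\eta,e\rangle=\langle\eta T,e\rangle+\frac{ys\operatorname{Cov}_{\eta T}(h,e)}{1+ys\langle\eta,Th\rangle}$$
we obtain
$$\mathcal S^{(s)}\phi_*=\mu\phi_*-s^2\,\frac{\operatorname{Cov}_{\eta T}(h,e)}{1-s^2\langle\eta,Th\rangle^2}\,\omega .$$
Apply $\Pi^{(s)}$ and let $s\to0$. This gives $\kappa=\mu(1-as^2+o(s^2))$.

By Lemma A.3(a), $\theta_1\le|\kappa|$. For $\psi(y)=\varphi(y)=y$, the same lemma gives
$$c_j(\psi,\varphi)=s^2\int h\,\bigl((\mathcal S^{(s)})^{j-1}\omega\bigr)(\rho)\,d\rho=s^2b_s\kappa^{j-1}+O(r^j),$$
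where $b_s\to\mu a\ne0$ as $s\to0$. Hence $\theta_1=|\kappa|>r>\theta_2$. For small $s$, we also have $|\kappa|\ne|\mu|$, so no eigenvalue of $T$ has modulus $\theta$. ∎

### D.2. Proof of Proposition 5.2

Write $Y_t=h(X_t)$, with the cells numbered from left to right, and put $b=Th$. The kernel $p$ is smooth and symmetric, and it satisfies the Neumann condition.

The spatial derivative of the backward solution with initial value $h$ is a nonzero nonnegative solution of a parabolic Dirichlet problem. The strong maximum principle and Hopf's lemma give $b'(x)\gtrsim x(1-x)$. Hence there is a constant $C$ such that all the functions $Cb\pm p(x,\cdot)$ are increasing.

The kernel $p$ is totally positive of order two [20]. Given $(Y_1,\dots,Y_n)=w$, the vector $(X_1,\dots,X_n)$ has density proportional to $\prod_ip(x_i,x_{i+1})$ with respect to a product measure. By the FKG inequality [21], increasing functions of this vector have nonnegative covariance. Therefore
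$$\bigl|\operatorname{Cov}(p(x,X_1),p(X_n,x')\mid w)\bigr|\le C^2\operatorname{Cov}(b(X_1),b(X_n)\mid w)=C^2\operatorname{Cov}(Y_0,Y_{n+1}\mid w).$$
The covariance on the left equals $q(w)^{-1}g_w(x)\langle F_w\delta_x-\eta_w,p(\cdot,x')\rangle$. By (A.1) and (A.3),
$$D(wy)\lesssim\operatorname{Cov}(Y_0,Y_{n+1}\mid w).$$
Taking expectations gives $\bar\theta\le\theta_1$. By (3.1), $\theta_1=\bar\theta$ and $\theta_2\le\gamma\theta_1$.

It remains to show that $\bar\theta>0$. The compression of $T$ to the cell with index $y$ is compact and positive definite. Its two largest eigenvalues satisfy $\kappa_0>\kappa_1>0$, with continuous eigenfunctions $e_0>0$ and $e_1$. Start the filter from densities proportional to $e_0$ and to $e_0+\alpha e_1$, with $\alpha$ small. This gives $D(y^n)\gtrsim(\kappa_1/\kappa_0)^n$ for the constant word $y^n$. That word has probability $\gtrsim\kappa_0^n$, so $\bar\theta\ge\kappa_1$. ∎

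### D.3. Proof of Proposition 5.3

Taking $\psi(y)=\varphi(y)=y$ shows that every $\mu_i$ is visible. Let $t_n$ be the probability of $n$ consecutive zeros. For $n\ge1$,
$$t_n=\sum_ia_i\kappa_i^n,\qquad a_i>0 .$$
To see the positivity, extend an eigenfunction $f$ for $\kappa_i$ by $f(o)=0$. The coefficient $a_i$ is a positive multiple of $(\int f\,d\rho)^2$. If it vanished, $Tf-\kappa_if$ would have mean zero and be supported at $o$. Then $f$ would be an eigenfunction of $T$ that vanishes at $o$.

We have $D(w)=0$ unless $w=0^n$, and $D(0^n)\lesssim(\kappa_1/\kappa_0)^n$. Hence $\bar\theta\le\kappa_1$ and $\theta_2\le\kappa_1^2/\kappa_0$. Also, $c_j(\psi,\varphi)=t_{j+1}-t_j^2/t_{j-1}$ is of exact order $\kappa_1^j$. Thus $\theta_1=\kappa_1>\theta_2$.

Every function in the range of $T_L^L$ depends only on the number $n\in\{0,\dots,L\}$ of trailing zeros in the window. Put $s_n=t_n-t_{n+1}$ and $b_L=t_{L+1}/t_L$. Under $T_L$, this number moves from $n<L$ to $n+1$ with probability $s_{n+1}/s_n$, and it stays at $L$ with probability $b_L$. Otherwise it returns to $0$.

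A left eigenvector for $\lambda\ne0,1$ has sum zero. After normalization its entries are $s_n\lambda^{-n}$ for $n<L$, and its last entry $v$ satisfies $(\lambda-b_L)v=s_L\lambda^{1-L}$. So $\lambda$ is a zero of the polynomial
$$\pi_L(\lambda)=(\lambda-b_L)\sum_{n<L}s_n\lambda^{L-1-n}+s_L .$$

Let $\Sigma(\lambda)$ be the rational continuation of $\sum_{n\ge0}s_n\lambda^{-n}$. Sum the geometric tails, and then use $\sum_ia_i\kappa_i^L(b_L-\kappa_i)=0$. This gives
$$\begin{aligned}\pi_L(\lambda)-\lambda^{L-1}(\lambda-b_L)\Sigma(\lambda)&=\sum_{i\ge0}a_i\kappa_i^L(b_L-\kappa_i)\frac{1-\kappa_i}{\lambda-\kappa_i}\\&=\sum_{i\ge1}a_i\kappa_i^L\,\frac{(b_L-\kappa_i)(\kappa_0-\kappa_i)(\lambda-1)}{(\lambda-\kappa_0)(\lambda-\kappa_i)} .\end{aligned}$$
Since $b_L\to\kappa_0$,
$$\kappa_1^{-L}\pi_L(\lambda)\longrightarrow\frac{a_1(\kappa_0-\kappa_1)^2(\lambda-1)}{(\lambda-\kappa_0)(\lambda-\kappa_1)}$$
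uniformly on every circle $|\lambda|=r<\kappa_1$ that avoids the $\kappa_i$. By the maximum principle, the convergence is locally uniform on $|\lambda|<\kappa_1$. The limit has no zero there, which proves the last assertion. ∎
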